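# An improved Bennett's inequality under limited independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the upper tail of a sum of $2m$-wise independent centered random variables that have finite variances and a common upper bound. The bound is the degree-$m$ Christoffel function of a binomial law, and it holds to the right of the largest zero of the corresponding Krawtchouk polynomial. For $m=1$ it is Cantelli's inequality. For the largest admissible $m$ it is strictly smaller than the bounds that Bennett, Hoeffding and Zheng obtained from the average variance under full independence. For each fixed $m$ it is attained in the central limit regime. We also give a refinement for unequal variances.

**Keywords:** Bennett's inequality; Christoffel function; Krawtchouk polynomials; $k$-wise independence; tail probability.

**Mathematics Subject Classification:** 60E15; 42C05.

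## 1. Introduction

Bennett's inequality controls the tail of a sum through the variances of its terms and a common upper bound $M$. After rescaling we may take $M=1$. Throughout the paper, $S=X_1+\dots+X_n$, $0<t<n$, and
$$X_i\le 1,\qquad \mathrm EX_i=0,\qquad \mathrm EX_i^2\le\sigma_i^2,\qquad v=n\sigma^2=\sum_{i=1}^n\sigma_i^2>0. \tag{1}$$
We begin with the bounds to be improved. Put $\varphi(\lambda)=e^\lambda-1-\lambda$ and $h(x)=(1+x)\log(1+x)-x$.

**Theorem 1** (Bennett 1962; Hoeffding 1963; Zheng 2017). *If the $X_i$ are independent, then $\mathrm P(S\ge t)\le B_H(t)\le B_I(t)\le B_O(t)$, where*
$$B_H(t)=\min_{\lambda>0}e^{-\lambda t}\Big(\frac{\sigma^2e^\lambda+e^{-\lambda\sigma^2}}{1+\sigma^2}\Big)^n,\qquad B_I(t)=\min_{\lambda>0}e^{-\lambda t}\big(1+\sigma^2\varphi(\lambda)\big)^n,$$
*and $B_O(t)=\exp(-v\,h(t/v))$.*

Here $B_O$ is Bennett's bound and $B_H$ is Hoeffding's. Zheng derived $B_I$ for $|X_i|<1$ and evaluated it with the Lambert function. Zheng also gave a refinement $B_F$ that uses the spread of the $\sigma_i^2$.

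For independent summands, sharper results are due to Talagrand (1995), Bentkus (2004), Pinelis (2014), and Fan, Grama, and Liu (2015). In particular, Bentkus bounded the tail by $e^2/2$ times a log-linearly interpolated binomial tail.

Less is known when the summands are only *$k$-wise independent*, meaning that any $k$ or fewer of them are independent. For $[0,1]$-valued variables, Schmidt, Siegel, and Srinivasan (1995) recovered the Chernoff–Hoeffding bound based on the mean, provided that $k$ is at least of the order of $t$. They and Bellare and Rompel (1994) also gave moment bounds. For summands bounded on both sides with a given average variance, Skorski (2022) determined the largest $k$th moment up to a factor exponential in $k$. Such a factor changes the exponent of the resulting tail bound. Moreover, under (1) the sum may have no moments beyond the second.

The closest earlier work is that of Benjamini, Gurel-Gurevich, and Peled (2012) and Peled, Yadin, and Yehudayoff (2011), on identically distributed bits. There the first $k$ moments of $S$ are exactly binomial, so the Chebyshev–Markov–Stieltjes inequalities (Akhiezer 1965) give bounds in terms of Krawtchouk polynomials. We show that the resulting tail bound holds for all summands satisfying (1), although their higher moments are unknown.

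To state it, let
$$a_j=\sigma\sqrt{j(n-j+1)},\qquad b_j=j(1-\sigma^2)\qquad(0\le j\le n).$$
Define the normalized Krawtchouk polynomials by $p_{-1}=0$, $p_0=1$ and
$$a_{j+1}p_{j+1}(t)=(t-b_j)p_j(t)-a_jp_{j-1}(t)\qquad(0\le j<n). \tag{2}$$
Let $m(t)$ be the largest $m\le n$ for which $p_0(t),\dots,p_m(t)$ are all positive. Our main result is that, for $1\le m\le m(t)$, $2m$-wise independence implies
$$\mathrm P(S\ge t)\le\Big(\sum_{j=0}^m p_j(t)^2\Big)^{-1}\triangleq C_m(t), \tag{3}$$
and that $C_{m(t)}(t)<B_H(t)$. Theorem 1 therefore holds with a weaker hypothesis and a strictly smaller bound.

Section 2 proves this, Section 3 treats unequal variances, and Section 4 establishes sharpness. We do not claim to improve Bentkus's inequality under full independence. As Section 4 shows, that inequality can fail under our hypothesis.

## 2. Improved Bennett's inequality

In proving upper bounds, we may assume that each $X_i$ takes finitely many values. To see this, replace $X_i$ by its conditional expectation given a finite partition of its range. This preserves (1) and $k$-wise independence, and the new sums converge to $S$ in $L^1$ as the partitions are refined. Apply the bound at $t'<t$, pass to the limit, and let $t'\uparrow t$. All our bounds are continuous in $t$, and their hypotheses persist when $t$ is decreased slightly.

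Let $\Omega$ be the product of the supports of the $X_i$. Let $\mathbb P$ be their joint law on $\Omega$, and let $\mathbb P_0$ be the product of their marginal laws. We regard $S$ as the function $x_1+\dots+x_n$ and use the Hoeffding decomposition of $L^2(\mathbb P_0)$.

For $A\subseteq\{1,\dots,n\}$, let $V_A$ be the span of the products $\prod_{i\in A}g_i(x_i)$ with $\mathrm Eg_i(X_i)=0$. These spaces are mutually orthogonal. Put
$$V_j=\bigoplus_{|A|=j}V_A,\qquad H_j=V_0\oplus\dots\oplus V_j,$$
and let $\Pi_j$ and $Q_j$ be the orthogonal projections onto $V_j$ and $H_j$.

Let $f_A\in V_A$. If $i\notin A$, then $x_if_A\in V_{A\cup i}$. If $i\in A$, then $x_if_A\in V_A\oplus V_{A\setminus i}$, and its second component is $\mathrm E_i(x_if_A)$, where $\mathrm E_i$ integrates out $x_i$. In particular, $SV_j\subseteq V_{j-1}\oplus V_j\oplus V_{j+1}$.

For $f=\sum_{|A|=j}f_A\in V_j$, $|I|=j-1$ and $i\notin I$, define
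$$\ell_{I,i}=\|\mathrm E_i(x_if_{I\cup i})\|,\qquad R(f)=\sum_I\sum_{i\notin I}\ell_{I,i}^2,\qquad d(f)^2=\sum_I\Big(\sum_{i\notin I}\ell_{I,i}\Big)^2 .$$
By the Cauchy–Schwarz inequality, $\ell_{I,i}\le\sigma_i\|f_{I\cup i}\|$.

We need two lemmas. The bound by $a_j$ in the first is a form of the pairing inequality of Yang (1962), and we include a proof.

**Lemma 2.** *For $1\le j\le n$ and $f\in V_j$,*
$$\langle f,Sf\rangle\le j\|f\|^2-R(f),\qquad \|\Pi_{j-1}Sf\|\le d(f)\le a_j\|f\|.$$

*Proof.* Let $i\in A$. We have $1-x_i\ge0$, $\mathrm E_i(1-x_i)=1$ and $\mathrm E_if_A=0$. Hence
$$\big(\mathrm E_i(x_if_A)\big)^2=\big(\mathrm E_i((1-x_i)f_A)\big)^2\le \mathrm E_i\big((1-x_i)f_A^2\big).$$
Integrating gives $\langle f_A,x_if_A\rangle\le\|f_A\|^2-\ell_{A\setminus i,i}^2$. The first claim follows because $\langle f,Sf\rangle=\sum_A\sum_{i\in A}\langle f_A,x_if_A\rangle$.

The $V_I$-component of $Sf$ is $\sum_{i\notin I}\mathrm E_i(x_if_{I\cup i})$, so $\|\Pi_{j-1}Sf\|\le d(f)$. By duality and the bound on $\ell_{I,i}$, it remains to show that
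$$U:=\sum_{|A|=j}\Big(\sum_{i\in A}\sigma_iz_{A\setminus i}\Big)^2\le a_j^2\qquad\text{whenever }\sum_{|I|=j-1}z_I^2=1.$$
Write $s(I)=\sum_{i\in I}\sigma_i^2$. Expanding the squares gives $U=\sum_Iz_I^2s(I^c)+U'$, where
$$U'=\sum_{|D|=j-2}\ \sum_{\substack{i,l\notin D\\ i\ne l}}\sigma_i\sigma_l\,z_{D\cup i}\,z_{D\cup l}.$$
Apply $2xy\le x^2+y^2$ first to the pair $\sigma_iz_{D\cup l},\ \sigma_lz_{D\cup i}$, and then to the pair $\sigma_iz_{D\cup i},\ \sigma_lz_{D\cup l}$. This gives
$$U'\le(j-1)\sum_Iz_I^2s(I^c),\qquad U'\le(n-j+1)\sum_Iz_I^2s(I).$$
Averaging these bounds with weights $(n-j)/n$ and $j/n$ yields
$$U\le\frac{j(n-j+1)}n\sum_Iz_I^2\big(s(I^c)+s(I)\big)=a_j^2.\qquad\square$$

The second lemma turns inequalities for quadratic forms into a tail bound. Its use of a maximizing eigenvector comes from the perturbation theory of spectral subspaces (Davis and Kahan 1970). The auxiliary Markov chain is modeled on the dual birth and death chain of Diaconis and Fill (1990).

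**Lemma 3.** *Let the $X_i$ be $2m$-wise independent, with $1\le m\le n$. Suppose that $\nu_0,\dots,\nu_{m-1}$ are positive and that, for each $j<m$,*
$$\langle f,(t-S)f\rangle\ge\nu_j\|\Pi_jf\|^2\qquad\text{for all }f\in H_j. \tag{4}$$
*Put $r_0=1$ and $r_{j+1}=r_j\nu_j/a_{j+1}$. Then $\mathrm P(S\ge t)\le\big(\sum_{j=0}^mr_j^2\big)^{-1}$.*

*Proof.* A product of two elements of $H_m$ is a sum of functions of at most $2m$ coordinates. So $H_m$ embeds isometrically in $L^2(\mathbb P)$. Since $SH_{m-1}\subseteq H_m$, (4) also holds in $L^2(\mathbb P)$, and we work in that space from now on. For $j<m$, the symbols $\Pi_j$ and $Q_j$ now denote the projections of $L^2(\mathbb P)$ onto $V_j$ and $H_j$. In this proof we set $Q_m=\mathrm{Id}$ and $\Pi_m=\mathrm{Id}-Q_{m-1}$.

Let $K_j=\sum_{l\le j}r_l^2$, with $K_{-1}=0$. For a unit vector $\psi$, put
$$g_j=\|\Pi_j\psi\|,\qquad F_j=g_j^2/r_j^2,\qquad G_j=G_j(\psi)=\|Q_j\psi\|^2/K_j.$$
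Fix $j<m$. The part of $SQ_j\psi$ orthogonal to $H_j$ is the $V_{j+1}$-component of $S\Pi_j\psi$. By the adjoint of the norm bound in Lemma 2, its norm is at most $a_{j+1}g_j$. Together with (4), this gives
$$\langle Q_j\psi,(S-t)\psi\rangle\le-\nu_jg_j^2+a_{j+1}g_jg_{j+1}\le-\frac{\nu_jg_j^2}2+\frac{a_{j+1}^2g_{j+1}^2}{2\nu_j}=\frac{\nu_jr_j^2}2(F_{j+1}-F_j).$$
From $r_j^2F_j=K_jG_j-K_{j-1}G_{j-1}$ we obtain
$$F_{j+1}-F_j=\frac{K_{j+1}}{r_{j+1}^2}(G_{j+1}-G_j)+\frac{K_{j-1}}{r_j^2}(G_{j-1}-G_j),$$
where the last term is absent for $j=0$. Thus there are constants $\alpha_j>0$ and $\beta_j\ge0$, independent of $\psi$ and with $\beta_0=0$, such that
$$K_j^{-1}\langle Q_j\psi,(S-t)\psi\rangle\le\alpha_j(G_{j+1}-G_j)+\beta_j(G_{j-1}-G_j). \tag{5}$$

Choose $\varepsilon>0$ with $\varepsilon(\alpha_j+\beta_j)\le1$ for all $j<m$. Consider the Markov chain on $\{0,\dots,m\}$ that moves from $j<m$ to $j+1$ with probability $\varepsilon\alpha_j$, moves to $j-1$ with probability $\varepsilon\beta_j$, and otherwise stays at $j$. The state $m$ is absorbing. Let $\Gamma$ be its transition matrix.

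We may assume $\mathrm P(S\ge t)>0$. Let $\mathcal E$ be the subspace of functions vanishing outside $\{S\ge t\}$. For a probability vector $\pi$ on $\{0,\dots,m\}$, define
$$N(\pi)=\max_{\psi\in\mathcal E,\ \|\psi\|=1}\ \sum_{j=0}^m\pi_jG_j(\psi).$$
Then $N(\delta_0)=\max\langle\psi,1\rangle^2=\mathrm P(S\ge t)$ and $N(\delta_m)=1/K_m$.

We claim that $N(\pi\Gamma)\ge N(\pi)$. Let $W=\sum_{j<m}\pi_jQ_j/K_j$. The quantity being maximized is $\langle\psi,W\psi\rangle+\pi_m/K_m$. A maximizer $\psi$ is therefore an eigenvector of the compression of $W$ to $\mathcal E$, with an eigenvalue $\omega\ge0$. Since $(S-t)\psi\in\mathcal E$,
$$\langle W\psi,(S-t)\psi\rangle=\omega\,\mathrm E\big[(S-t)\psi^2\big]\ge0.$$
Multiply (5) by $\varepsilon\pi_j$ and sum over $j<m$. We get
$$\sum_j(\pi\Gamma)_jG_j(\psi)\ge\sum_j\pi_jG_j(\psi)=N(\pi),$$
which proves the claim.

Every $\alpha_j$ is positive, so $\delta_0\Gamma^q\to\delta_m$ as $q\to\infty$. Since $N$ is continuous, $N(\delta_0)\le N(\delta_m)$. $\square$

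We can now prove the main result.

**Theorem 4.** *Assume (1), and let $0<t<n$ and $1\le m\le m(t)$. If $X_1,\dots,X_n$ are $2m$-wise independent, then*
$$\mathrm P(S\ge t)\le C_m(t).$$
*Moreover, $C_1(t)=v/(v+t^2)$ and*
$$C_{m(t)}(t)<B_H(t)\le B_I(t)\le B_O(t). \tag{6}$$

*Proof.* Put $\mu_0=t$ and $\mu_j=t-b_j-a_j^2/\mu_{j-1}$ for $1\le j\le m(t)$. By (2), $\mu_j=a_{j+1}p_{j+1}(t)/p_j(t)>0$ for $j<m(t)$. We show by induction that (4) holds with $\nu_j=\mu_j$, and that $\mu_j\le t-j$. For $j=0$ this follows from $\mathrm ES=0$.

Suppose that (4) holds at level $j-1$ with a constant $\nu>0$. Write $f\in H_j$ as $g+f_j$, with $g\in H_{j-1}$ and $f_j\in V_j$. In $L^2(\mathbb P_0)$, Lemma 2 gives
$$\begin{aligned}\langle f,(t-S)f\rangle&\ge\nu\|\Pi_{j-1}g\|^2-2d(f_j)\|\Pi_{j-1}g\|+(t-j)\|f_j\|^2+R(f_j)\\&\ge(t-j)\|f_j\|^2+R(f_j)-d(f_j)^2/\nu.\end{aligned} \tag{7}$$
By Cauchy–Schwarz, $R(f_j)\ge d(f_j)^2/(n-j+1)$. If $\nu\le n-j+1$, then $d(f_j)\le a_j\|f_j\|$ shows that the last line of (7) is at least
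$$\Big[t-j-a_j^2\Big(\frac1\nu-\frac1{n-j+1}\Big)\Big]\|f_j\|^2=\Big[t-b_j-\frac{a_j^2}\nu\Big]\|f_j\|^2, \tag{8}$$
and the bracket is at most $t-j$. Since $\mu_{j-1}\le t-j+1<n-j+1$, the induction is complete. Lemma 3 now applies with $r_j=p_j(t)$ and gives (3). The formula for $C_1$ follows from $p_1(t)=t/\sqrt v$.

To prove (6), let $T=\theta_1+\dots+\theta_n$, where the $\theta_i$ are independent and centered, with values $1$ and $-\sigma^2$. Then $B_H(t)=\min_{\lambda>0}\mathrm Ee^{\lambda(T-t)}$. Let $e_0,\dots,e_n$ be the elementary symmetric polynomials in the $\theta_i$, normalized in $L^2$. They are orthonormal. Because $\theta_i^2=(1-\sigma^2)\theta_i+\sigma^2$, multiplication by $T$ acts on them as the symmetric tridiagonal matrix $J$ with $J_{jj}=b_j$ and $J_{j-1,j}=a_j$.

Take $m=m(t)$ and $\mathbf p=(p_0(t),\dots,p_m(t),0,\dots,0)$. Coordinates $0,\dots,m-1$ of $(J-t)\mathbf p$ vanish, and coordinate $m$ equals $-\mu_mp_m(t)$. If $m<n$, then $\mu_m\le0$ by the maximality of $m$, and coordinate $m+1$ is positive. If $m=n$, then $\mu_n\le t-n<0$. In both cases $(J-t)\mathbf p$ is nonnegative and nonzero.

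All entries of $e^{sJ}$ are positive for $s>0$. Hence $s\mapsto\langle e_0,e^{s(J-t)}\mathbf p\rangle$ is strictly increasing, and for every $\lambda>0$,
$$1<\langle e^{\lambda(J-t)/2}e_0,\mathbf p\rangle^2\le \mathrm Ee^{\lambda(T-t)}\,\|\mathbf p\|^2.$$
Taking the minimizing $\lambda$ proves the first inequality in (6). The others are part of Theorem 1. $\square$

The number $m(t)$ is read off from the recurrence (2). For Bennett's original bound, we also obtain sufficient orders of independence in closed form.

**Corollary 5.** *Assume (1), and put $L=\log(1/B_O(t))$. If the $X_i$ are $k$-wise independent with*
$$k\ge\min\{2\lceil t\rceil,\ L+7L^{1/3}+4\},$$
*then $\mathrm P(S\ge t)\le B_O(t)$.*

*Proof.* Append zero summands and let $n\to\infty$ with $v$ fixed. This changes neither $S$ nor $B_O$. The block $J_m$ of $J$ with indices $0,\dots,m$ converges to the matrix $J_m^\infty$ with diagonal entries $j$ and off-diagonal entries $\sqrt{jv}$.

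If $m(t)>m$, the pivots $\mu_0,\dots,\mu_m$ of $t-J_m$ are positive, so $t-J_m$ is positive definite. Consequently, $\lambda_{\max}(J_m^\infty)>t$ implies $m(t)\le m$ for large $n$. In that case $2m$-wise independence suffices by Theorem 4. Since $\lambda_{\max}(J_m^\infty)>m$, we may take $m=\lceil t\rceil$.

For the second choice, let $u=(\sqrt{v+t}-\sqrt v)^2$, so that $t=u+2\sqrt{uv}$. Put
$$q=\lceil3u^{1/3}\rceil,\qquad j=\lceil u+1.1u^{1/3}\rceil,\qquad m=j+q,\qquad \vartheta=\frac{\pi}{q+2}.$$
From $\sin\vartheta\le\vartheta$ and $\cos\vartheta\ge1-2\vartheta/\pi$ we get $\tan\vartheta\le\pi/q$. As $\pi^2/9<1.1$, it follows that $j\cos^2\vartheta\ge u$. The block of $J_m^\infty$ with indices $j,\dots,m$ dominates, entry by entry, the tridiagonal matrix with constant diagonal $j$ and constant off-diagonal $\sqrt{jv}$. Therefore
$$\lambda_{\max}(J_m^\infty)\ge j+2\sqrt{jv}\cos\vartheta>u+2\sqrt{uv}=t.$$
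Finally, $2(\sqrt{1+y}-1)^2\le h(y)$ for $y\ge0$, as one sees by differentiating. Hence $2u\le L$, and $2m\le2u+8.2u^{1/3}+4\le L+7L^{1/3}+4$. $\square$

## 3. Further improvement

Theorem 4 uses only the average of the $\sigma_i^2$. A different estimate of (7) takes their differences into account. Order the variables so that $\sigma_1^2\ge\dots\ge\sigma_n^2$, and put
$$\Psi_j(\kappa)=\sum_{i=1}^{n-j+1}\frac{\sigma_i^2}{\sigma_i^2+\kappa}\qquad(\kappa>0).$$
Starting from $\nu_0=t$, and as long as $\nu_{j-1}>0$, define
$$\kappa_j=\inf\{\kappa>0:\Psi_j(\kappa)\le\nu_{j-1}\},\qquad \nu_j=\max\Big\{t-b_j-\frac{a_j^2}{\nu_{j-1}},\ t-j(1+\kappa_j)\Big\}. \tag{9}$$

**Theorem 6.** *Assume (1), and let $0<t<n$ and $1\le m\le n$. Suppose that $\nu_0,\dots,\nu_{m-1}$ in (9) are positive, as is the case when $m\le m(t)$. If the $X_i$ are $2m$-wise independent, then*
$$\mathrm P(S\ge t)\le\Big(\sum_{j=0}^m\prod_{l=1}^j\frac{\nu_{l-1}^2}{a_l^2}\Big)^{-1}\triangleq C_m^*(t).$$
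*For $m\le m(t)$ we have $C_m^*(t)\le C_m(t)$, with strict inequality if $m\ge2$ and the $\sigma_i^2$ are not all equal.*

*Proof.* We verify (4) and $\nu_j\le t-j$ by induction. The first term of the maximum in (9) is covered by (8).

For the second term, let $f\in V_j$. Since $\ell_{I,i}\le\sigma_i\|f_{I\cup i}\|$, Cauchy–Schwarz gives
$$\Big(\sum_{i\notin I}\ell_{I,i}\Big)^2\le\sum_{i\notin I}\frac{\sigma_i^2}{\sigma_i^2+\kappa}\ \sum_{i\notin I}\big(\ell_{I,i}^2+\kappa\|f_{I\cup i}\|^2\big).$$
Summing over $I$ yields $d(f)^2\le\Psi_j(\kappa)\big(R(f)+j\kappa\|f\|^2\big)$. If $\Psi_j(\kappa)\le\nu_{j-1}$, the last line of (7) is therefore at least $(t-j-j\kappa)\|f_j\|^2$. Letting $\kappa\downarrow\kappa_j$ completes the induction, and Lemma 3 gives the bound.

Induction also gives $\nu_j\ge\mu_j$ for $j<m(t)$. Suppose that the variances differ, and put $\kappa=\sigma^2(n/t-1)$. By strict concavity, $\Psi_1(\kappa)<n\sigma^2/(\sigma^2+\kappa)=t$. Thus $\kappa_1<\kappa$ and $\nu_1>t-1-\kappa=\mu_1$. $\square$

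We have not shown that $C_m^*$ improves on Zheng's $B_F$ for every variance profile. However, a bound no larger than $B_F$ survives limited independence up to a factor that tends rapidly to $1$. For $\lambda>0$, put
$$B_P=e^{-\lambda t}\prod_{i=1}^n\frac{\sigma_i^2e^\lambda+e^{-\lambda\sigma_i^2}}{1+\sigma_i^2},\qquad w=v(e^{\lambda/2}-1)^2.$$
The $i$th factor is at least $\mathrm Ee^{\lambda X_i}$ (Bennett 1962; Hoeffding 1963) and at most $1+\sigma_i^2\varphi(\lambda)$. Since $B_F$ is an upper estimate of $e^{-\lambda t}\prod_i(1+\sigma_i^2\varphi(\lambda))$ at Zheng's value of $\lambda$, we have $B_P\le B_F$ at that value.

**Proposition 7.** *Assume (1), and let $\lambda>0$. If the $X_i$ are $2m$-wise independent and $m\ge\max\{w,\,1+\frac12\log(1/B_P)\}$, then*
$$\mathrm P(S\ge t)\le B_P\big(1+m\sqrt{2w^m/m!}\big)^2.$$

*Proof.* With projections taken in $L^2(\mathbb P_0)$, let $f_\tau=Q_{m-1}e^{\tau S}$ and
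$$\Delta_\tau=Sf_\tau-\partial_\tau f_\tau=\Pi_mS\Pi_{m-1}e^{\tau S}-\Pi_{m-1}S\Pi_me^{\tau S}.$$
Integrating the derivative of $e^{-\tau S}f_\tau$ shows that, on $\{S\ge t\}$,
$$1\le e^{-\lambda t/2}|f_{\lambda/2}|+\int_0^{\lambda/2}e^{-\tau t}|\Delta_\tau|\,d\tau.$$
Both $f_\tau$ and $\Delta_\tau$ lie in $H_m$, so their norms are the same under $\mathbb P$ and $\mathbb P_0$. By Minkowski's inequality,
$$\mathrm P(S\ge t)^{1/2}\le B_P^{1/2}+\int_0^{\lambda/2}e^{-\tau t}\|\Delta_\tau\|\,d\tau. \tag{10}$$

Write $\tau=s\lambda/2$ with $0\le s\le1$. Since $|e^{\tau x}-1|\le|x|(e^\tau-1)$ for $x\le1$, we have $\sum_i\operatorname{Var}e^{\tau X_i}\le s^2w$. Jensen's inequality gives $1\le(\mathrm Ee^{\tau X_i})^2\le(\mathrm Ee^{\lambda X_i})^s$. Hence
$$e^{-2\tau t}\|\Pi_je^{\tau S}\|^2=e^{-2\tau t}\sum_{|A|=j}\prod_{i\in A}\operatorname{Var}e^{\tau X_i}\prod_{i\notin A}(\mathrm Ee^{\tau X_i})^2\le B_P^s\,\frac{(s^2w)^j}{j!}.$$
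By Lemma 2, the operator $\Pi_{m-1}S\Pi_m$ and its adjoint have norm at most $\sqrt{mv}$. The hypothesis on $m$ gives $w\le m$ and $s^{2m-2}\le e^{-(2m-2)(1-s)}\le B_P^{1-s}$. Therefore
$$e^{-2\tau t}\|\Delta_\tau\|^2\le 2mvB_P\,\frac{w^{m-1}}{(m-1)!}.$$
Insert this in (10) and use $v\lambda^2/4\le w$. $\square$

## 4. Comparisons

We first compare Theorem 4 with the true worst case. Let $\mathrm{He}_j$ be the monic Hermite polynomials for the standard normal law, and put
$$\rho_m(x)=\Big(\sum_{j=0}^m\frac{\mathrm{He}_j(x)^2}{j!}\Big)^{-1}.$$
The following construction combines classical quadrature (Akhiezer 1965) with the symmetrization used by Benjamini, Gurel-Gurevich, and Peled (2012).

**Proposition 8.** *Fix $m\ge1$, $x>0$ and $\eta>0$. For all large $n$ there are $2m$-wise independent uniform signs $\epsilon_1,\dots,\epsilon_n$ with $\mathrm P(\sum_i\epsilon_i\ge x\sqrt n)\ge\rho_m(x)-\eta$.*

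*Proof.* By increasing $x$ slightly, we may assume $\mathrm{He}_m(x)\ne0$. Take the symmetric tridiagonal matrix with indices $0,\dots,m$, zero diagonal, and off-diagonal entries $\sqrt1,\dots,\sqrt m$. Change its last diagonal entry so that $(\mathrm{He}_j(x)/\sqrt{j!})_{j\le m}$ is an eigenvector with eigenvalue $x$.

The spectral measure at index $0$ has mass $\rho_m(x)$ at $x$. It has the normal moments up to order $2m$, because a closed walk from $0$ of length at most $2m$ cannot use the changed entry. Mix this measure with a small positive proportion of the $(2m+1)$-point Gauss–Hermite measure, which has the same moments up to that order.

Move each atom up to the nearest point of $\{(2i-n)/\sqrt n:0\le i\le n\}$. The moments of orders $0,\dots,2m$ now differ by $o(1)$ from those of the standardized $\mathrm{Bin}(n,1/2)$ law. Remove the differences by adjusting the masses at the $2m+1$ moved quadrature nodes. The Vandermonde matrix of this linear system has an invertible limit, so the adjustments are $o(1)$ and the masses stay positive.

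We obtain a variable $Y\in\{0,\dots,n\}$ with the first $2m$ binomial moments. Given $Y$, place $+1$ on a uniformly chosen set of $Y$ indices and $-1$ elsewhere. Any $j\le2m$ given signs are all positive with probability $\mathrm E\binom Yj/\binom nj=2^{-j}$. By inclusion–exclusion, the signs are uniform and $2m$-wise independent. $\square$

**Sharpness of Theorem 4.** Fix $0<\sigma\le1$, and take $X_i=\sigma\epsilon_i$ and $t=x\sigma\sqrt n$. By (2), $p_j(t)\to\mathrm{He}_j(x)/\sqrt{j!}$. If $x$ exceeds the largest zero of $\mathrm{He}_m$, then $m\le m(t)$ for large $n$, and $C_m(t)\to\rho_m(x)$. Hence
$$\frac{\sup\mathrm P(S\ge t)}{C_m(t)}\longrightarrow1\qquad(n\to\infty),$$
where the supremum is over $2m$-wise independent variables satisfying (1) with the given $\sigma$. The same limit holds if we also require $|X_i|\le1$.

Equality also occurs at finite $n$. Let $\sigma=1$, and let $n\ge6$ be even with $t=\sqrt{3n-2}$ an integer, for example $n=6,22,34$. Consider the law with mass $n/(2t^2)$ at each of $\pm t$ and the remaining mass at $0$. It has the first four moments of a sum of $n$ independent signs. Symmetrization then gives $4$-wise independent signs with $\mathrm P(S\ge t)=n/(6n-4)=C_2(t)$.

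**Sharpness of Corollary 5.** In the limit above, $B_O(t)\to e^{-x^2/2}$. For $0<z<1$, Mehler's formula (Szegő 1975) gives
$$\rho_m(x)^{-1}\le z^{-m}\sum_{j\ge0}\frac{z^j\mathrm{He}_j(x)^2}{j!}=\frac{z^{-m}}{\sqrt{1-z^2}}\exp\Big(\frac{x^2z}{1+z}\Big).$$
Fix $0<c<1$ and take $m=\lceil cx^2/4\rceil+1$. For $z$ close to $1$ we have $\frac c4\log\frac1z+\frac z{1+z}<\frac12$. Thus $\rho_m(x)e^{x^2/2}\to\infty$ as $x\to\infty$, and the leading term $L$ in Corollary 5 cannot be replaced by $cL$.

Next fix $t$, and take $X_i=\sqrt{v/n}\,\epsilon_i$ with $n$ large. As $v\to0$, we have $\rho_m(t/\sqrt v)\sim m!\,v^m/t^{2m}$ and $B_O(t)\sim(ev/t)^t$. Bennett's bound therefore fails for small $v$ when $m<t$. So $2\lceil t\rceil$ is the least even order of independence that works for all $v$ and $n$.

**Bentkus's inequality.** For $x=4$ in the limit above, $m(t)=7$ for large $n$, and $\rho_7(4)\approx2.05\times10^{-4}$. Bentkus's bound tends to $(e^2/2)(1-\Phi(4))\approx1.17\times10^{-4}$, where $\Phi$ is the standard normal distribution function. That bound can therefore fail under $2m(t)$-wise independence.

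**A numerical example.** We use one of Zheng's test cases: $n=30$, variances $1/30,2/30,\dots,1$, and $t=15$. In units of $10^{-3}$, the bounds for fully independent variables are
$$B_O\approx3.53,\qquad B_I\approx2.37,\qquad B_F\approx2.11,\qquad B_H\approx1.16.$$
Here $m(t)=6$, and the new bounds in the same units are as follows.

| Order of independence $2m$ | 2 | 4 | 6 | 8 | 10 | 12 |
|---|---|---|---|---|---|---|
| $C_m(t)$ | 64.4 | 9.65 | 2.59 | 1.13 | 0.777 | 0.740 |
| $C_m^*(t)$ | 64.4 | 9.54 | 2.50 | 1.07 | 0.725 | 0.687 |

With only $8$-wise independence, both new bounds are already below all four earlier ones.

## 5. Conclusion and future work

For $m\le m(t)$, the Christoffel bound for binomial sums holds for every $2m$-wise independent family satisfying (1). It starts at Cantelli's inequality and ends strictly below the bounds of Theorem 1. It is asymptotically exact for each fixed $m$ in the central limit regime, and it can be reduced further when $m\ge2$ and the variances differ.

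Two questions remain. The first is the exact worst case when $m$ is proportional to $n$, which Proposition 8 does not cover. The second is the least order of independence under which the product bound $B_P$ holds without the extra factor in Proposition 7.

## References

Akhiezer, N. I. 1965. *The Classical Moment Problem and Some Related Questions in Analysis.* New York: Hafner.

Bellare, M., and J. Rompel. 1994. Randomness-efficient oblivious sampling. *Proceedings of the 35th Symposium on Foundations of Computer Science*, 276–87.

Benjamini, I., O. Gurel-Gurevich, and R. Peled. 2012. On $k$-wise independent distributions and Boolean functions. arXiv:1201.3261.

Bennett, G. 1962. Probability inequalities for the sum of independent random variables. *Journal of the American Statistical Association* 57:33–45.

Bentkus, V. 2004. On Hoeffding's inequalities. *Annals of Probability* 32:1650–73.

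Davis, C., and W. M. Kahan. 1970. The rotation of eigenvectors by a perturbation. III. *SIAM Journal on Numerical Analysis* 7:1–46.

Diaconis, P., and J. A. Fill. 1990. Strong stationary times via a new form of duality. *Annals of Probability* 18:1483–522.

Fan, X., I. Grama, and Q. Liu. 2015. Sharp large deviation results for sums of independent random variables. *Science China Mathematics* 58:1939–58.

Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58:13–30.

Peled, R., A. Yadin, and A. Yehudayoff. 2011. The maximal probability that $k$-wise independent bits are all 1. *Random Structures & Algorithms* 38:502–25.

Pinelis, I. 2014. On the Bennett–Hoeffding inequality. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 50:15–27.

Schmidt, J. P., A. Siegel, and A. Srinivasan. 1995. Chernoff–Hoeffding bounds for applications with limited independence. *SIAM Journal on Discrete Mathematics* 8:223–50.

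Skorski, M. 2022. Tight Chernoff-like bounds under limited independence. *APPROX/RANDOM 2022*, LIPIcs 245, 15:1–15:14.

Szegő, G. 1975. *Orthogonal Polynomials.* 4th ed. Providence: American Mathematical Society.

Talagrand, M. 1995. The missing factor in Hoeffding's inequalities. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 31:689–702.

Yang, C. N. 1962. Concept of off-diagonal long-range order and the quantum phases of liquid He and of superconductors. *Reviews of Modern Physics* 34:694–704.

Zheng, S. 2017. An improved Bennett's inequality. *Communications in Statistics—Theory and Methods.* doi:10.1080/03610926.2017.1367818.
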